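\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\itbf}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Risk}{Risk}

\title{\bf\Large Sharp collision thresholds for sparse multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

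\begin{document}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA), a signal of length $L$ is estimated from $n$ randomly shifted copies in Gaussian noise of level $\sigma$. For collision-free signals, whose supports have no repeated difference, the large-sample minimax rate is $\sigma^2/\sqrt n$, against $\sigma^3/\sqrt n$ for generic signals. We determine how many collisions the faster rate tolerates, in the worst case over $L$.

Consider signals with a large number $s$ of nonzero entries, whose absolute values lie in a fixed interval bounded away from zero. For every $L$ and for $n\ge\sigma^{6+\epsilon}$, the rate $\sigma^2/\sqrt n$ persists up to $(c_*-o(1))s^{3/2}$ collisions, where
\[
c_*=\tfrac{4}{27}\sqrt{30+21\sqrt7}=1.3703\ldots
\]
Both the exponent and the constant are optimal: if $L\ge s^4$ has a suitable divisor of order $\sqrt s$, then allowing $(c_*+o(1))s^{3/2}$ collisions raises the rate to $\sigma^3/\sqrt n$. There is a second sharp threshold at $s^2$ collisions. Up to $(1-o(1))s^2$, the risk is $O(\sigma^3/\sqrt n)$ for $n\ge\sigma^{8+\epsilon}$. At $s^2$, for even $s$ and even $L\ge s^4$, it decays no faster than $n^{-1/4}$. The constants implicit in these rates may depend on $L$, $s$, $\epsilon$ and the interval.
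\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The model}

Multi-reference alignment (MRA) is a basic model for estimation under a latent group action, motivated in particular by cryo-electron microscopy. Write $\Z_L=\Z/L\Z$, regard a \itbf{signal} $\theta\in\R^L$ as a function on $\Z_L$, and let $(R^{(x)}\theta)(i)=\theta(i+x)$. We observe
\[
X_i=G_i\theta+\sigma\xi_i,\qquad i=1,\dots,n,
\]
where the $G_i$ are uniform among the $L$ shifts, the $\xi_i$ are standard Gaussian vectors, and all of these are independent. The noise level $\sigma$ is known. We write $P_\theta$ for the law of one observation and measure errors by
\[
\rho(\theta,\phi):=\min_{x\in\Z_L}\norm{\theta-R^{(x)}\phi}.
\]

\subsection{Earlier work on estimation rates and sparsity}

Bandeira, Niles-Weed and Rigollet \cite{BNR} showed that rates at high noise are governed by the number of moments needed to identify the signal. For signals with full Fourier support the rate is $\sigma^3/\sqrt n$ \cite{PWBRS}. Ghosh and Rigollet \cite{GR} found the faster pointwise rate $\sigma^2/\sqrt n$ for collision-free signals. Ghosh, Mukherjee and Pan \cite{GMP} identified it as the large-sample minimax rate over that class. The revised version \cite{GMMP} of their paper works up to reflection, with supports in a half-circle and means bounded away from zero. There the theorem of Bekir and Golomb \cite{BG} applies, and the rate holds once $n\ge\sigma^4$. Computational aspects are studied in \cite{BMS}.

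The absence of collisions also underlies uniqueness and stability results in sparse phase retrieval \cite{RCLV,ZZ}. The results known to us that allow collisions concern random supports, generic amplitudes or generic bases \cite{JOH,BE20,BE24}, or generic signals that are known to be symmetric \cite{GR}. They do not say how far the hypothesis of \cite{GMP} can be weakened when the guarantee must hold for \emph{every} admissible support and \emph{every} admissible choice of amplitudes. That is the question we address.

\subsection{The space of signals with few collisions}

For $S\subseteq\Z_L$ and $d\in\Z_L$, let
\[
r_S^{\pm}(d):=\#\{(x,y)\in S^2 : x\pm y=d\},
\qquad
\cC(S):=\sum_{d\ne0}\binom{r_S^-(d)}{2}.
\]
Thus $\cC(S)$ counts the pairs of equal elements in the multiset of nonzero differences of $S$. We call it the number of \itbf{collisions}. A signal is collision-free exactly when $\cC(\supp\theta)=0$.

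Fix $0<m<M$. Let $\cT=\cT(L,s,\kappa)$ be the set of signals $\theta\in\R^L$ such that
\begin{enumerate}
\item $|\supp\theta|=s$;
\item $m\le|\theta(i)|\le M$ for all $i\in\supp\theta$;
\item $\cC(\supp\theta)\le\kappa$.
\end{enumerate}
For $\kappa=0$ and large $s$, this is the class $\cT_s$ of \cite{GMP}. We always assume that $\cT$ is nonempty and that $\sigma\ge\max\{1,M\sqrt s\}$, so that $\sigma\ge\norm\theta$ on $\cT$. The minimax risk is
\[
\Risk_n:=\inf_{\hat\theta_n}\sup_{\theta\in\cT}\E_\theta\big[\rho(\hat\theta_n,\theta)\big].
\]
In bounds on the risk, the constants $c,C>0$ and those implicit in $\asymp$ may depend on all parameters other than $n$ and $\sigma$. The thresholds on $\kappa$ and the lower bounds required of $s$ involve no such constants.

\subsection{Main Results}

Define
\[
\psi(\nu):=\frac13\Big(\frac1\nu+4\nu+\nu^3\Big),\qquad \nu>0.
\]
This function is convex. Its minimiser $\nu_*$ satisfies $3\nu_*^4+4\nu_*^2=1$, so that
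\[
\nu_*=\sqrt{\frac{\sqrt7-2}{3}}=0.4639\ldots,\qquad
c_*:=\psi(\nu_*)=\frac4{27}\sqrt{30+21\sqrt7}=1.3703\ldots
\]
Our main theorem locates the point at which the rate $\sigma^2/\sqrt n$ is lost.

\begin{theorem}\label{thm:first}
Let $\epsilon\in(0,1)$ and $s\ge s_0(m,M,\epsilon)$.
\begin{enumerate}
\item If $\kappa\le(c_*-\epsilon)s^{3/2}$, then for every $L$ and all $n\ge\sigma^{6+\epsilon}$,
\[
\Risk_n\asymp\frac{\sigma^2}{\sqrt n}.
\]
\item Suppose that $L\ge s^4$ has an even divisor $\nu\sqrt s$ with $\nu\in[\frac13,\frac23]$. If $(\psi(\nu)+\epsilon)s^{3/2}\le\kappa\le s^2/3$, then for all $n\ge1$,
\[
\Risk_n\asymp\min\Big\{\frac{\sigma^3}{\sqrt n},\,1\Big\}.
\]
\end{enumerate}
\end{theorem}

Taking $L$ to be a multiple of the even integer nearest to $\nu_*\sqrt s$ shows that $c_*$ cannot be increased. Since $\psi<1.49$ on $[\frac13,\frac23]$, the transition lies between $1.37s^{3/2}$ and $1.49s^{3/2}$ for every power of two $L\ge s^4$, when $s$ is large. The exponent $6$ in part (i) arises because a signal and its reflection have the same first two moments.

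A uniformly random support has at most $2s^4/L$ collisions on average (Section \ref{sec:count}). Part (i) therefore covers almost all supports when $s=o(L^{2/5})$. This includes the dilute range $s=O(L^{1/3})$ discussed in \cite{GR,GMP}, whereas the collision-free theory covers $s=o(L^{1/4})$ \cite{GMMP}.

The second threshold is the point at which the rate $n^{-1/2}$ itself is lost.

\begin{theorem}\label{thm:second}
Let $\epsilon\in(0,1)$ and $s\ge s_0(\epsilon)$.
\begin{enumerate}
\item If $\kappa\le(1-\epsilon)s^2$, then $\Risk_n\le C\sigma^3/\sqrt n$ for every $L$ and all $n\ge\sigma^{8+\epsilon}$.
\item Suppose that $L\ge s^4$, that $2\le N\le\sqrt s$, and that $N$ divides both $s$ and $L$. If $\kappa\ge(N-1)s^2$, then for all $n\ge 1$,
\[
\Risk_n\ge c\min\big\{\sigma n^{-1/(2N)},\,1\big\}.
\]
\end{enumerate}
\end{theorem}

The case $N=2$ shows that the constant $1$ in part (i) is optimal. Beyond this point, we determine the exponent of $\sigma$ in the worst-case sample complexity up to an additive constant. Let $n_*(\delta)$ be the least $n$ with $\Risk_n\le\delta$.

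\begin{theorem}\label{thm:third}
Let $\lambda\ge1$, $N=\lfloor\lambda\rfloor+1$, $s\ge s_0(\lambda)$ and $\kappa=\lambda s^2$. Then $n_*(\delta)\le C_\delta\,\sigma^{2N+6}$ for every $L$ and every $\delta>0$. If $L\ge s^4$ and $N$ divides $s$ and $L$, then $n_*(\delta)\ge\sigma^{2N}$ for all $\delta<c$.
\end{theorem}

Theorem \ref{thm:first} comes from the solution of an extremal problem in phase retrieval. Let $\cM_j(\theta):=\E[(G\theta)^{\otimes j}]$ be the $j$th moment tensor, so that $\cM_2$ records the periodic autocorrelation. Write $\partial_h$ for the derivative in the direction $h$. The next two results give the least number of collisions at which the autocorrelation can fail to determine the amplitudes to first order.

\begin{theorem}\label{thm:extremal}
Let $\theta\in\R^L$ have support $S$ of size $s$. Suppose that $\partial_h\cM_2(\theta)=0$ for some nonzero $h$ supported in $S$. Then
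\[
\cC(S)\ge c_*s^{3/2}-O(s^{13/9}),
\]
with an absolute implied constant.
\end{theorem}

\begin{theorem}\label{thm:example}
Let $s\ge s_0(m,M)$, and suppose that $L\ge s^4$ has an even divisor $N=\nu\sqrt s$ with $\nu\in[\frac13,\frac23]$. There are a signal $\theta$, with support $S$ of size $s$, and a nonzero $h$ supported in $S$, such that
\[
\cC(S)\le\psi(\nu)s^{3/2}+O_{m,M}(s),\qquad \partial_h\cM_1(\theta)=0,\qquad \partial_h\cM_2(\theta)=0.
\]
For $|\delta|\le(M-m)/2$, the entries of $\theta+\delta h$ on $S$ have absolute values in $[m,M]$.
\end{theorem}

The obvious sources of degeneracy, namely symmetric supports and unions of two translates of one set, have at least of order $s^2$ collisions. Our example is of a different kind. Its support contains a subgroup of order about $\sqrt s$, which carries $h$. The other points come in pairs that cancel when correlated with $h$. Two kinds of pair do this, and $c_*$ results from mixing them in the best proportion. All but a fraction $O(s^{-1/2})$ of the differences of this support are unique.

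Our upper bounds hold for all $L$ and use neither \cite{BG} nor a half-circle condition. Our examples need divisors of $L$, and the one in Theorem \ref{thm:example} has entries of both signs. We do not determine whether the first threshold is larger for prime $L$ or for nonnegative signals. The upper bounds are attained by a moment estimator, for which we make no computational claim.

Section \ref{sec:prelim} collects tools and treats global identifiability. Section \ref{sec:local} proves Theorem \ref{thm:extremal} and its analogue for the third moment. The upper bounds on the risk are derived in Section \ref{sec:upper}. Theorem \ref{thm:example} and the lower bounds are proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kullback--Leibler Divergence and Moment Tensors}

In coordinates,
\[
\cM_j(\theta)_{y_1,\dots,y_j}=\frac1L\sum_{x\in\Z_L}\theta(y_1+x)\cdots\theta(y_j+x).
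\]
Let $\Delta_j(\theta,\phi):=\cM_j(\theta)-\cM_j(\phi)$. If $h$ is supported in $S=\supp\theta$ and $u:=h/\theta$ on $S$, then
\begin{equation}\label{eq:deriv}
\partial_h\cM_j(\theta)_{y_1,\dots,y_j}
=\frac1L\sum_{x:\ y_1+x,\dots,y_j+x\in S}\ \Big(\prod_{i=1}^j\theta(y_i+x)\Big)\sum_{i=1}^ju(y_i+x).
\end{equation}
We use the following consequence of \cite[Lemma 8 and Theorem 9]{BNR}; see also \cite[Section 2.1]{GMP}.

\begin{theorem}\label{thm:KL}
Let $k\ge2$, and suppose that $\Delta_j(\theta,\phi)=0$ for $1\le j<k$. Put $\theta^\circ=\theta-\cM_1(\theta)$. If $3\rho(\theta,\phi)\le\norm{\theta^\circ}\le\sigma$, then
\[
\KL{P_\theta}{P_\phi}\le\overline C\,\frac{\norm{\theta^\circ}^{2k-2}\rho(\theta,\phi)^2}{\sigma^{2k}}
\]
for a universal constant $\overline C$.
\end{theorem}

If $s<L$, every $\theta\in\cT$ has a zero entry and an entry of size at least $m$. Hence $m/2\le\norm{\theta^\circ}\le\sigma$, and the condition on norms holds whenever $\rho(\theta,\phi)\le m/6$. We combine this with Le Cam's method and Pinsker's inequality \cite[Chapter 2]{Tsy}: for $\theta,\phi\in\cT$,
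\begin{equation}\label{eq:lecam}
n\,\KL{P_\theta}{P_\phi}\le\tfrac12\quad\Longrightarrow\quad\Risk_n\ge\tfrac14\rho(\theta,\phi).
\end{equation}

\subsection{Counting Collisions}\label{sec:count}

A \itbf{solution} in a set $S$ of size $s$ is a quadruple $(x_1,x_2,x_3,x_4)\in S^4$ with $x_1+x_2=x_3+x_4$. It is \itbf{trivial} if $x_1\in\{x_3,x_4\}$. The number of solutions, called the additive energy of $S$, is
\[
\sum_dr_S^-(d)^2=\sum_dr_S^+(d)^2\le s^3.
\]
Exactly $2s^2-s$ solutions are trivial, and the number of nontrivial ones is
\[
Q:=\sum_{d\ne0}r_S^-(d)\big(r_S^-(d)-1\big)=2\,\cC(S).
\]
Equivalently, $Q$ counts the \itbf{parallelograms} in $S$, that is, the triples $(y,d,\tau)$ with $d,\tau\ne0$ and $y,\,y+d,\,y+\tau,\,y+d+\tau\in S$. Exchanging $d$ and $\tau$ preserves this set of triples. For a uniformly random $S$, sorting parallelograms by their number of distinct vertices gives $\E Q\le(s^4+2s^3+s^2)/L\le 4s^4/L$.

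\begin{lemma}\label{lem:count}
\begin{enumerate}
\item For each integer $\mu\ge1$, at most $Q/\mu$ ordered pairs $(x,y)$ of distinct points of $S$ satisfy $r_S^-(x-y)>\mu$.
\item For each $w:\Z_L\to[0,\infty)$,
\[
\sum_{d\ne0}w(d)r_S^-(d)\le\norm w_1+\norm w_2\sqrt Q,\qquad
\sum_dw(d)r_S^+(d)\le2\norm w_1+\norm w_2\sqrt Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $r(r-1)\ge\mu r$ for integers $r>\mu$. For (ii), we have $\sum_{d\ne0}(r_S^-(d)-1)_+^2\le Q$. A pair $(x_1,x_2)$ with sum $d$ extends to at least $r_S^+(d)-2$ nontrivial solutions, so also $\sum_d(r_S^+(d)-2)_+^2\le Q$. Both inequalities now follow from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:cubes}
If $\cC(S)\le\lambda s^2$, then $\sum_dr_S^-(d)^3\le(1+\lambda)s^3+O_\lambda(s^{23/8})$.
\end{lemma}

\begin{proof}
Write $r=r_S^-$ and $P=\{d\ne0:r(d)\ge s^{7/8}\}$. Since $\sum_dr(d)^2=O_\lambda(s^2)$, we have $|P|=O_\lambda(s^{1/4})$. There are $\sum_{d\in P}r(d)(r(d)-1)$ parallelograms with $d\in P$, and equally many with $\tau\in P$. At most $s|P|^2$ have both properties. As $Q\le2\lambda s^2$, it follows that $\sum_{d\in P}r(d)^2\le\lambda s^2+O_\lambda(s^{3/2})$. The claim follows from
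\[
\sum_dr(d)^3\le s^3+s\sum_{d\in P}r(d)^2+s^{7/8}\sum_dr(d)^2.\qedhere
\]
\end{proof}

\subsection{Global Identifiability}

In \cite[Lemma 2.3.2]{GMP}, a collision-free signal is read off from entries of its third moment to which a single shift contributes. We extend this idea to entries with several contributing shifts, which we separate by polynomial interpolation as in the classical method of moments. For $y\in\Z_L^j$, let
\[
\mult_S(y):=\#\{x\in\Z_L: y_1+x,\dots,y_j+x\in S\}.
\]

\begin{lemma}\label{lem:anchor}
Let $\theta,\phi$ have supports $S,S'$. Let $j\ge2$, let $y\in\Z_L^j$ satisfy $\mult_S(y)\ge1$, and put $p=\lfloor(\mult_S(y)+\mult_{S'}(y))/2\rfloor$. If $\Delta_i(\theta,\phi)=0$ for all $i\le j+p$, then $\rho(\theta,\phi)=0$.
\end{lemma}

\begin{proof}
Let $w(v)=v(y_1)\cdots v(y_j)$. For every polynomial $F$ on $\R^L$ of degree at most $p$,
\begin{equation}\label{eq:anchor}
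\sum_x(wF)(R^{(x)}\theta)=\sum_x(wF)(R^{(x)}\phi).
\end{equation}
Choose a shift $v_0$ of $\theta$ with $w(v_0)\ne0$. Apart from $v_0$, there are at most $2p$ distinct shifts of $\theta$ or $\phi$ at which $w\ne0$. Split them into at most $p$ groups of size at most two.

Taking the trace of $\Delta_2$ gives $\norm\theta=\norm\phi$, so all these vectors lie on one sphere, and no three of them are collinear. For each group there is therefore an affine function that vanishes on the group and not at $v_0$. Let $F$ be the product of these functions. The left side of \eqref{eq:anchor} is then a positive multiple of $(wF)(v_0)\ne0$. The right side vanishes unless $v_0$ is a shift of $\phi$.
\end{proof}

\begin{proposition}\label{prop:global}
Let $\theta,\phi\in\cT$ satisfy $\Delta_j(\theta,\phi)=0$ for all $j\le k$. Then $\rho(\theta,\phi)=0$ in each of the following cases:
\begin{enumerate}
\item $\kappa\le s^2/3$, $s\ge5$ and $k=3$;
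\item $\kappa\le\lambda s^2$ for some $\lambda>0$, $s\ge s_0(\lambda)$ and $k=\lfloor\lambda\rfloor+4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S,S'$ be the two supports.

(i) By Lemma \ref{lem:count}(i), at least $s(s-1)-2s^2/3>s^2/9$ nonzero differences occur exactly once in $S$. At most $s^2/9$ nonzero differences occur three or more times in $S'$. Hence some $d$ has $r_S^-(d)=1$ and $r_{S'}^-(d)\le2$. Apply Lemma \ref{lem:anchor} with $y=(0,d)$.

(ii) By translation invariance,
\[
\sum_{y\in S^3}\mult_{S'}(y)=\frac1L\sum_{y\in\Z_L^3}\mult_S(y)\mult_{S'}(y).
\]
When $S'=S$, this equals $\sum_dr_S^-(d)^3$. By Cauchy--Schwarz and Lemma \ref{lem:cubes}, the average of $(\mult_S(y)+\mult_{S'}(y))/2$ over $y\in S^3$ is thus at most $1+\lambda+O_\lambda(s^{-1/8})$. For large $s$ this is less than $\lfloor\lambda\rfloor+2$. Lemma \ref{lem:anchor} then applies with $j=3$ and $p\le\lfloor\lambda\rfloor+1$.
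\end{proof}

\section{Local Identifiability with Few Collisions}\label{sec:local}

In this section $\theta$ is any signal with support $S$ of size $s$, and $h\ne0$ is supported in $S$. We write $u=h/\theta$ on $S$ and $Q=2\,\cC(S)$. All implied constants are absolute, and we may assume that $s$ is large.

\subsection{The Second Moment}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
Let $T=\supp h$, $t=|T|$ and $Z=S\setminus T$. Every difference between $T$ and $Z$ has to be repeated. If $T$ is large, this alone produces many collisions. If $T$ is small, it forces many sums or differences of $Z$ into the small sets $T+T$ and $T-T$, which produces collisions inside $Z$. We quantify both effects.

Since $2c_*<3$, we may assume that $Q\le3s^{3/2}$.

\medskip
\textbf{Step 1. The size of $T$.}
Call an ordered pair $(x,y)$ of distinct points of $S$ \emph{active} if $u(x)+u(y)\ne0$. By \eqref{eq:deriv} with $j=2$, each active pair has a \emph{mate}, meaning another active pair with the same difference. By Lemma \ref{lem:count}(i), there are at most $Q$ active pairs.

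A pair is active if exactly one of its points is in $T$, or if both are in $T$ and $u$ has the same sign at both. Hence
\[
Q\ge2t(s-t)+\tfrac12t^2-t\ge\tfrac12t(s-2),
\]
and so $t=O(\sqrt s)$.

Each $(a,z)\in T\times Z$ is active, and no pair in $Z\times Z$ is. A mate of $(a,z)$ therefore has one of three types:
\begin{enumerate}[label=(\Roman*)]
\item $(a',z')\in T\times Z$, so that $a-a'=z-z'\ne0$;
\item $(z',a')\in Z\times T$, so that $a+a'=z+z'$;
\item a pair in $T\times T$, so that $a-z\in T-T$.
\end{enumerate}
The numbers of quadruples $(a,a',z,z')$ satisfying (I) and (II) are, respectively,
\[
B^-:=\sum_{d\ne0}r_T^-(d)r_Z^-(d),\qquad B^+:=\sum_dr_T^+(d)r_Z^+(d).
\]
Let $A:=\sum_dr_T^\pm(d)^2\le t^3$ be the additive energy of $T$. Lemma \ref{lem:count}(ii) with $w=r_T^\pm$ gives $B^\pm\le2t^2+\sqrt{t^3Q}$. With $w$ the indicator of $T-T$, it shows that at most $t^2+t\sqrt Q$ pairs have a mate of type (III). Adding these bounds,
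\[
t(s-t)\le5t^2+3\sqrt{t^3Q}.
\]
Since $t=O(\sqrt s)$, this gives $tQ\ge s^2/10$ for large $s$. We conclude that
\begin{equation}\label{eq:sizes}
t\asymp\sqrt s,\qquad Q=O(ts),\qquad B^\pm=O(ts),
\end{equation}
and that only $O(s^{5/4})$ pairs have a mate of type (III).

\medskip
\textbf{Step 2. Pruning.}
To obtain the sharp constant, we must ensure that types (I) and (II) produce essentially different collisions inside $Z$. Let $\mu=\lceil s^{1/18}\rceil$. Define the \emph{load} of $z\in Z$ to be
\[
\sum_{z'\in Z\setminus\{z\}}r_T^-(z-z')+\sum_{z'\in Z}r_T^+(z+z').
\]
The loads add up to $B^-+B^+=O(ts)$. Let $U$ be the set of points of $Z$ with load at most $\mu^2t$. Then $|Z\setminus U|=O(s/\mu^2)$.

We discard pairs $(a,z)\in T\times Z$ in three stages.
\begin{itemize}
\item Discard the $O(s^{5/4})$ pairs that have a mate of type (III).
\item Discard the pairs with $r_S^-(a-z)>\mu$. There are at most $Q/\mu$ of them.
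\item Discard the remaining pairs with $a-z=\pm(a'-z')$ for some $a'\in T$ and $z'\in Z\setminus U$. There are $O(ts/\mu^2)$ such differences, and each belongs to at most $\mu$ remaining pairs.
\end{itemize}
In total, $O(ts/\mu)$ pairs are discarded. Each surviving pair has $z\in U$, and has a mate of type (I) or (II) with $z'\in U$.

Next, let
\[
D^-:=\{d\ne0:r_T^-(d)\ge t/\mu^2\},\qquad D^+:=\{d:r_T^+(d)\ge t/\mu^2\},
\]
and put
\[
B_0^\pm:=\sum_{d\in D^\pm}r_T^\pm(d)r_U^\pm(d)\le B^\pm.
\]
Let $w$ be the restriction of $r_T^\pm$ to the set where it is smaller than $t/\mu^2$. Then $\norm w_1\le t^2$ and $\norm w_2^2\le t^3/\mu^2$. By Lemma \ref{lem:count}(ii) and \eqref{eq:sizes}, the terms with $d\notin D^\pm$ contribute $O(ts/\mu)$ to $B^\pm$. Counting the surviving pairs, we obtain
\begin{equation}\label{eq:cover}
B:=B_0^-+B_0^+\ge\big(1-O(1/\mu)\big)\,ts.
\end{equation}

Call $z'\in U$ a \emph{neighbour} of $z\in U$ if $z-z'\in D^-$ or $z+z'\in D^+$. A neighbour adds at least $t/\mu^2$ to the load, so each $z\in U$ has at most $\mu^4$ neighbours.

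\medskip
\textbf{Step 3. Counting solutions.}
Let $\cA_1$, $\cA_2$ and $\cA_3$ be the sets of solutions in $U$ with $x_1-x_3\in D^-$, with $x_1-x_4\in D^-$ and with $x_1+x_2\in D^+$, respectively. By Cauchy--Schwarz,
\[
|\cA_1|=|\cA_2|=\sum_{d\in D^-}r_U^-(d)^2\ge\frac{(B_0^-)^2}{A},\qquad
|\cA_3|=\sum_{d\in D^+}r_U^+(d)^2\ge\frac{(B_0^+)^2}{A}.
\]
A solution lying in two of these sets is determined by $x_1$ and two neighbours of $x_1$. Each pairwise intersection thus has at most $s\mu^8$ elements. A trivial solution in one of the sets is $(x,y,x,y)$ or $(x,y,y,x)$ with $y$ a neighbour of $x$, so there are at most $2s\mu^4$ of these. Hence the number of nontrivial solutions in $Z$ is at least
\[
\frac{2(B_0^-)^2+(B_0^+)^2}{A}-O(s^{13/9}).
\]

There are at least $A-2t^2$ nontrivial solutions in $T$. There are exactly $4B^-+2B^+$ nontrivial solutions with two entries in $T$ and two in $Z$. Indeed, a relation $a+z'=a'+z$ of type (I) can be ordered in four ways within its two sides, and the two sides of a relation $a+a'=z+z'$ can be exchanged. Altogether,
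\begin{equation}\label{eq:total}
Q\ge A+4B_0^-+2B_0^++\frac{2(B_0^-)^2+(B_0^+)^2}{A}-O(s^{13/9}).
\end{equation}

\medskip
\textbf{Step 4. Optimisation.}
Using $2x^2+y^2\ge\frac23(x+y)^2$, the main term in \eqref{eq:total} is
\[
\frac{2(B_0^-+A)^2+(B_0^++A)^2}{A}-2A
\ \ge\ \frac{2(B+2A)^2}{3A}-2A
\ =\ \frac23\Big(\frac{B^2}{A}+4B+A\Big).
\]
Write $A=\nu^3s^{3/2}$ with $\nu>0$. Since $A\le t^3$, we have $t\ge\nu\sqrt s$, and \eqref{eq:cover} gives $B\ge(1-O(1/\mu))\nu s^{3/2}$. The last display is therefore at least
\[
\big(1-O(1/\mu)\big)\cdot2\psi(\nu)s^{3/2}\ge2c_*s^{3/2}-O(s^{13/9}).
\]
As $Q=2\,\cC(S)$, the theorem follows.
\end{proof}

\subsection{The Third Moment}

\begin{proposition}\label{prop:third}
If $\partial_h\cM_2(\theta)=0$ and $\partial_h\cM_3(\theta)=0$, then $\cC(S)\ge s^2-O(s^{5/3})$.
\end{proposition}

\begin{proof}
We may assume that $Q\le2s^2$. The diagonal of $\partial_h\cM_2(\theta)$ gives $\sum_{x\in S}\theta(x)^2u(x)=0$. Hence both $T_+=\{u>0\}$ and $T_-=\{u<0\}$ are nonempty. Let $\mu=\lceil s^{1/3}\rceil$, and let $P$ be the set of $\tau\in\Z_L$ such that
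\[
|(T_\pm+\tau)\cap S|\ge|T_\pm|/\mu
\]
for at least one choice of sign. Since $\sum_\tau|(T_\pm+\tau)\cap S|=s|T_\pm|$, we have $|P|\le2\mu s$.

Let $x\ne y$ be points of $S$ with $r_S^-(x-y)\le\mu$. Fewer than $\mu$ nonzero shifts $\tau$ satisfy $x+\tau,y+\tau\in S$. We claim that one of them belongs to $P$. If none does, a union bound provides $z_+\in T_+$ and $z_-\in T_-$ such that $z_\pm+\tau\notin S$ for all these $\tau$. The sum \eqref{eq:deriv} for the entry $(x,y,z_\pm)$ of $\partial_h\cM_3(\theta)$ then has a single term, so
\[
u(x)+u(y)+u(z_+)=0=u(x)+u(y)+u(z_-).
\]
This contradicts $u(z_+)>0>u(z_-)$ and proves the claim.

By Lemma \ref{lem:count}, at most $Q/\mu+|P|+\sqrt{|P|Q}=O(s^{5/3})$ pairs $x\neq y$ have $r_S^-(x-y)>\mu$ or $x-y\in P$. Every other pair gives a parallelogram $(y,d,\tau)$ with $d=x-y\notin P$ and $\tau\in P$. Exchanging $d$ and $\tau$ gives equally many further parallelograms. Thus $Q\ge2s^2-O(s^{5/3})$.
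\end{proof}

\section{Uniform Upper Bounds on the Risk}\label{sec:upper}

We now turn identifiability into rates. The argument is the standard one for a denoised method of moments; compare \cite{PWBRS,WY}.

\subsection{A Moment Estimator}

\begin{lemma}\label{lem:est}
Suppose that any $\theta,\phi\in\cT$ with $\Delta_j(\theta,\phi)=0$ for all $j\le k$ satisfy $\rho(\theta,\phi)=0$.
\begin{enumerate}
\item For every $\delta>0$, we have $\Risk_n\le\delta+C_\delta\,\sigma^k/\sqrt n$.
\item Let $\ell\le k$. Suppose also that there are no $\theta\in\cT$ and nonzero $h$ supported in $\supp\theta$ with $\partial_h\cM_j(\theta)=0$ for all $j\le\ell$. Then for every $q\ge1$,
\[
\Risk_n\le C\frac{\sigma^\ell}{\sqrt n}+C_q\Big(\frac{\sigma^k}{\sqrt n}\Big)^q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_j$ be the tensor of rescaled Hermite polynomials satisfying $\E H_j(v+\sigma\xi)=v^{\otimes j}$ for all $v\in\R^L$. Then $\widehat\cM_j=\frac1n\sum_iH_j(X_i)$ is unbiased for $\cM_j(\theta)$. The set $\cT$ is a finite union of closed boxes, and hence compact. Let $\hat\theta$ be a measurable minimiser over $\cT$ of
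\[
W(\phi):=\sum_{j\le k}\sigma^{-j}\norm{\widehat\cM_j-\cM_j(\phi)}.
\]
The tensor $\sigma^{-j}H_j(X_i)$ is a fixed polynomial in $X_i/\sigma$. Since $\norm\theta\le\sigma$, each of its moments is bounded uniformly in $\theta$ and $\sigma$. The Marcinkiewicz--Zygmund inequality gives $\E W(\theta)^q\le C_qn^{-q/2}$. By the triangle inequality,
\begin{equation}\label{eq:basic}
\sum_{j\le k}\sigma^{-j}\norm{\Delta_j(\hat\theta,\theta)}\le2W(\theta).
\end{equation}

By compactness, $\sum_{j\le k}\norm{\Delta_j(\phi,\theta)}\ge c_\delta>0$ for all $\theta,\phi\in\cT$ with $\rho(\theta,\phi)\ge\delta$. Since $\sigma\ge1$, Markov's inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:tail}
\mathbb P\big(\rho(\hat\theta,\theta)\ge\delta\big)\le C_{\delta,q}\big(\sigma^k/\sqrt n\big)^q.
\end{equation}
As $\rho$ is bounded on $\cT$, this proves (i).

Under the hypothesis of (ii), compactness also gives $\sum_{j\le\ell}\norm{\partial_h\cM_j(\theta)}\ge c\norm h$ for all $\theta\in\cT$ and all $h$ supported in $\supp\theta$. Two elements of $\cT$ at Euclidean distance less than $m$ have the same support. By Taylor's theorem, there is thus a $\delta_0>0$ such that
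\[
\sum_{j\le\ell}\norm{\Delta_j(\phi,\theta)}\ge\frac c2\,\rho(\phi,\theta)\qquad\text{for all }\theta,\phi\in\cT\text{ with }\rho(\phi,\theta)<\delta_0.
\]
On the event $\rho(\hat\theta,\theta)<\delta_0$, inequality \eqref{eq:basic} now yields $\rho(\hat\theta,\theta)\le C\sigma^\ell W(\theta)$. The complementary event is controlled by \eqref{eq:tail}.
\end{proof}

\subsection{Proofs of the Upper Bounds}

If $n\ge\sigma^{2k+\epsilon}$ and $q=1+2/\epsilon$, then $(\sigma^k/\sqrt n)^q\le\sigma^{k-1}/\sqrt n$. For such $n$, Lemma \ref{lem:est}(ii) with $\ell=k-1$ gives $\Risk_n\le C\sigma^\ell/\sqrt n$.

\begin{proof}[Upper bounds in Theorem \ref{thm:first}]
In both parts $\kappa\le s^2/3$, so Proposition \ref{prop:global}(i) allows $k=3$. In part (i), Theorem \ref{thm:extremal} allows $\ell=2$, and the preceding remark applies. In part (ii), Proposition \ref{prop:third} allows $\ell=3$; we take $q=1$ and use that $\rho$ is bounded on $\cT$.
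\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}(i)]
Proposition \ref{prop:global}(ii) with $\lambda=1-\epsilon$ allows $k=4$. Proposition \ref{prop:third} allows $\ell=3$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:third}]
Proposition \ref{prop:global}(ii) allows $k=N+3$. Apply Lemma \ref{lem:est}(i) with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section, $b=(m+M)/2$.

\subsection{The Extremal Signal}

Both of our constructions place points in cosets of a subgroup, chosen to have no short relations.

\begin{lemma}\label{lem:generic}
Let $s$ be large, let $L\ge s^4$, and let $K\le\Z_L$ be a subgroup of order $N\le\sqrt s$. For every $J\le s/2$ there are $e_1,\dots,e_J\in\Z_L$ such that $\sum_jc_je_j\notin K$ for all integers $c_j$ with $0<\sum_j|c_j|\le4$.
\end{lemma}

\begin{proof}
Choose the elements one at a time. A new element $e$ must avoid $ce\in v+K$, where $1\le c\le4$ and $v$ is a signed sum of at most three earlier elements. There are at most $(s+1)^3$ choices of $v$, and each equation has at most $c$ solutions in the cyclic group $\Z_L/K$. At most $10(s+1)^3<L/N$ cosets are excluded.
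\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $K$ be the subgroup of order $N$. As $N$ is even, there is a nontrivial character $\chi:K\to\{\pm1\}$. Let $h$ equal $\chi$ on $K$ and vanish elsewhere. Then $\partial_h\cM_1(\theta)=\cM_1(h)=0$ for every $\theta$.

\medskip
\textbf{The signal.}
If $s$ is even, put $g=0$. If $s$ is odd, fix an integer $k\ge m/(M-m)$ and put $g=2k+1$. Set
\[
\alpha=\frac{2+\nu^2}{3},\qquad q=\Big\lfloor\frac{\alpha s}2\Big\rfloor,\qquad p=\frac{s-N-g}2-q=\frac{(1-\alpha)s}2+O(\sqrt s).
\]
Take $e_0,e_1,\dots,e_{p+q}$ from Lemma \ref{lem:generic}. Distribute $d_1,\dots,d_p$ as evenly as possible over $K\setminus\{0\}$, and $d_{p+1},\dots,d_{p+q}$ as evenly as possible over $K$. Define
\begin{align*}
\theta(x)&=b &&\text{for }x\in K,\\
\theta(e_j)&=b,\qquad\theta(e_j+d_j)=-\chi(d_j)\,b &&\text{for }1\le j\le p,\\
\theta(e_j)&=b,\qquad\theta(-e_j+d_j)=-\chi(d_j)\,b &&\text{for }p<j\le p+q.
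\end{align*}
If $s$ is odd, add $g$ points $e_0+x$ with $x\in K$. Let $\chi(x)\theta(e_0+x)$ equal $m(k+1)/k$ at $k$ of them and $-m$ at the other $k+1$. All remaining entries of $\theta$ are zero. The support $S$ has $s$ points, and the claim about the entries of $\theta+\delta h$ holds.

\medskip
\textbf{The second moment.}
Let $\Theta(d)=\sum_{x\in K}\chi(x)\theta(d+x)$. Then
\[
L\,\partial_h\cM_2(\theta)_{d,0}=\Theta(d)+\Theta(-d).
\]
Replacing $d$ by $d+x$ with $x\in K$ multiplies the right side by $\chi(x)$. The right side is even in $d$, and it vanishes when neither $d+K$ nor $-d+K$ meets $S$. It therefore suffices to check $d=0$ and $d=e_j$.

We have $\Theta(0)=b\sum_{x\in K}\chi(x)=0$. For $0\le j\le p$, we have $\Theta(e_j)=\Theta(-e_j)=0$. For $j>p$, we have $\Theta(e_j)=b$ and $\Theta(-e_j)=-b$. Hence $\partial_h\cM_2(\theta)=0$.

\medskip
\textbf{The collisions.}
Let $Z=S\setminus K$. By Lemma \ref{lem:generic} and the choice of the $d_j$,
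\[
r_Z^-(d)=\frac{(1-\alpha)s}N+O(1)\quad(d\in K\setminus\{0\}),\qquad
r_Z^+(d)=\frac{\alpha s}N+O(1)\quad(d\in K).
\]
Each point of $Z$ is congruent modulo $K$ to one of the elements $\pm e_j$. In a relation $x_1+x_2-x_3-x_4=0$ among points of $S$, Lemma \ref{lem:generic} forces these elements to cancel in pairs. A nontrivial solution thus has zero, two or four entries in $Z$.
\begin{itemize}
\item At most $N^3$ have no entry in $Z$.
\item As in Step 3 of the proof of Theorem \ref{thm:extremal}, the number with two entries in $Z$ is
\[
4N\sum_{d\in K\setminus\{0\}}r_Z^-(d)+2N\sum_{d\in K}r_Z^+(d)=(4-2\alpha)Ns+O(s).
\]
\item If all four entries are in $Z$, then one of $x_1-x_3$, $x_1-x_4$ and $x_1+x_2$ lies in $K$. The number of these solutions is at most
\[
2\sum_{d\in K\setminus\{0\}}r_Z^-(d)^2+\sum_{d\in K}r_Z^+(d)^2=\big(2(1-\alpha)^2+\alpha^2\big)\frac{s^2}N+O(s).
\]
\end{itemize}
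Our choice of $\alpha$ gives $4-2\alpha=(8-2\nu^2)/3$ and $2(1-\alpha)^2+\alpha^2=(2+\nu^4)/3$. Therefore
\[
2\,\cC(S)\le\Big(\nu^3+\frac{8\nu-2\nu^3}3+\frac{2+\nu^4}{3\nu}\Big)s^{3/2}+O(s)=2\psi(\nu)s^{3/2}+O(s).\qedhere
\]
\end{proof}

\subsection{The First Threshold}

\begin{proof}[Lower bounds in Theorem \ref{thm:first}]
(i) We use the two-point perturbation of \cite[Section 4]{GMP}. Let $S$ be a support occurring in $\cT$. Then $S\ne\Z_L$, because $\cC(\Z_L)=(L-1)\binom L2$. Let $\theta$ equal $b$ on $S$, and obtain $\phi$ by adding $\delta$ to one nonzero entry and subtracting $\delta$ from another. Then $\Delta_1(\theta,\phi)=0$. A shift either fixes $\theta$ or changes its support, so $\rho(\theta,\phi)=\sqrt2\,\delta$ for small $\delta$. Theorem \ref{thm:KL} with $k=2$ bounds the divergence by $C\delta^2/\sigma^4$. Take $\delta=c\sigma^2/\sqrt n\le c$ and apply \eqref{eq:lecam}.

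(ii) Take $\theta$ and $h$ from Theorem \ref{thm:example}, and let $\theta_\pm=\theta\pm\delta h$. For large $s$ and small $\delta>0$, both signals belong to $\cT$. Since $\cM_1$ is linear and $\cM_2$ is quadratic,
\[
\Delta_j(\theta_+,\theta_-)=2\delta\,\partial_h\cM_j(\theta)=0\qquad(j=1,2).
\]
No nonzero shift preserves $S$, since such a shift would give $\cC(S)\ge\binom s2$. Hence $\rho(\theta_+,\theta_-)=2\delta\norm h$ whenever this quantity is less than $m$. Theorem \ref{thm:KL} with $k=3$ bounds the divergence by $C\delta^2/\sigma^6$. Take $\delta=c\min\{\sigma^3/\sqrt n,1\}$ and apply \eqref{eq:lecam}.
\end{proof}

\subsection{The Second Threshold and Beyond}

The last construction uses two familiar facts. Low moments do not see the phase of a single Fourier mode \cite{BNR}, and estimation slows down when components of a mixture merge \cite{Chen,Bru}. What matters here is the number of collisions needed to bring both about.

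\begin{proof}[Proof of Theorem \ref{thm:second}(ii)]
Let $K$ be the subgroup of order $N$, let $J=s/N$, and take $e_1,\dots,e_J$ from Lemma \ref{lem:generic}. Put $S=\bigcup_j(e_j+K)$. Modulo $K$, every solution in $S$ is trivial. Hence $S$ has $N^3(2J^2-J)$ solutions, and
\[
\cC(S)=(N-1)s^2-\tfrac12(N^2-1)s\le\kappa.
\]

Let $\theta_0$ equal $b$ on $S$ and vanish elsewhere. Identify $K$ with $\Z_N$. For $v\in\R^N$, let $\theta_v$ be obtained by adding $v$ to $\theta_0$ on the coset $e_1+K$. The signal $\theta_0$ is invariant under $K$. A sample from $P_{\theta_v}$ can therefore be generated from a sample of the length-$N$ model with signal $v$: place that sample on $e_1+K$, put independent noise on the other coordinates, add $\theta_0$, and apply a uniform shift. By the data processing inequality,
\[
\KL{P_{\theta_v}}{P_{\theta_{v'}}}\le\KL{P_v}{P_{v'}}.
\]

For $x\in\Z_N$ and small $\delta>0$, take
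\[
v(x)=\delta\cos\frac{2\pi x}N,\qquad v'(x)=\delta\cos\Big(\frac{2\pi x}N+\frac1{3N}\Big).
\]
Then $\theta_v,\theta_{v'}\in\cT$ and $c\delta\le\rho(v,v')\le\norm v/3$. Expand a moment of order $j<N$ in complex exponentials. A term survives the average over shifts only if its $j$ frequencies $\pm1$ sum to a multiple of $N$, and hence to zero. Such a term does not depend on the phase. Thus $v$ and $v'$ have mean zero, and $\Delta_j(v,v')=0$ for $j<N$. Theorem \ref{thm:KL}, applied in length $N$ with $k=N$, gives
\[
\KL{P_v}{P_{v'}}\le C(\delta/\sigma)^{2N}.
\]

A shift of $\theta_{v'}$ by an element outside $K$ is constant on $e_1+K$. Since $v$ has mean zero, such a shift is at distance at least $\norm v$ from $\theta_v$. Hence $\rho(\theta_v,\theta_{v'})=\rho(v,v')$. Take $\delta=c\min\{\sigma n^{-1/(2N)},1\}$ and apply \eqref{eq:lecam}.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:third}]
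Since $N-1\le\lambda$, Theorem \ref{thm:second}(ii) applies. Let $c$ be its constant. If $\Risk_n\le\delta<c$, then $\sigma n^{-1/(2N)}<1$, that is, $n>\sigma^{2N}$.
\end{proof}

\end{document}
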